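\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hd}{\widehat{\mathbf{d}}}
\newcommand{\EHE}{\mathbb{EHE}}
\newcommand{\EHP}{\mathbb{EHP}}
\newcommand{\EHR}{\mathbb{EHR}_{0}}
\newcommand{\EHND}{\mathbb{EHND}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{0}}

\begin{document}
\title{\large\textbf{The Number of Solutions of Strongly Non-degenerate\\ Extended Horizontal Tensor Complementarity Problems}}
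\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma and Vetrivel showed that an extended horizontal tensor complementarity problem (EHTCP), given by $k+1$ tensors of even order $m$ and dimension $n$, has finitely many solutions under the strong $\EHND$ condition. We ask how many solutions it can have when this condition is combined with their conditions for existence. The elementary upper bound is $(k+1)^n$. Adding the $\EHE$ condition makes the maximum exactly $(k+1)^n-k^n$ in every even order. Adding the $\EHR$ condition makes it exactly $(k+1)^n-(k-1)^n$ for matrices. Both numbers grow like $k^{n-1}$. For $\EHR$ tensors of even order $m\ge4$ and dimension $n\ge2$ this saving is lost: we construct strong $\EHND$ examples of degree $\pm1$ with at least $\max\{1/64,\,1-135(\log n)/n\}(k+1)^n$ solutions. For these orders and $n=2$, the maximum is $k^2/6+O(k)$, against $4k$ for matrices.
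\end{abstract}

\section{Introduction}
Let $A_0,\dots,A_k\in\R^{n\times n}$ with $k\ge1$, let $q\in\R^n$, and let $\hd=(d_1,\dots,d_{k-1})$ be a tuple of positive vectors. The \textit{extended horizontal linear complementarity problem} (EHLCP) asks for $x_0,\dots,x_k\in\R^n$ satisfying $A_0x_0=q+\sum_{j=1}^kA_jx_j$ and
\begin{equation}\label{comp}
x_0\wedge x_1=0,\qquad (d_j-x_j)\wedge x_{j+1}=0\quad(1\le j\le k-1),
\end{equation}
where $\wedge$ is the componentwise minimum. The case $k=1$, $A_0=I$ is the linear complementarity problem (LCP) \cite{CPS}. Murty \cite{Murty} proved that an LCP has finitely many solutions for all $q$ exactly when its matrix is non-degenerate, and there are then at most $2^n$. For the EHLCP, Sznajder and Gowda \cite{SG} characterized unique solvability by the column $W$-property. Yadav and Palpandi \cite{YP} obtained existence theorems from the $R_0$-$W$ and SSM-$W$ properties, and finiteness was treated in \cite{Yfin}.

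Replacing the matrices by a tuple $\hA=(\A_0,\dots,\A_k)$ of real tensors of order $m$ and dimension $n$ gives the \textit{extended horizontal tensor complementarity problem} (EHTCP) of Sharma and Vetrivel \cite{SV}. It consists of (\ref{comp}) together with
\begin{equation}\label{eqn}
\A_0x_0^{m-1}=q+\sum_{j=1}^k\A_jx_j^{m-1},
\end{equation}
and it contains the horizontal tensor complementarity problem \cite{YSP} as the case $k=1$. In \cite{SV} the solution set is shown to be nonempty and compact for $\EHR$ tensors of nonzero degree (Theorem 4.3) and for $\EHE$ tensors of even order (Theorem 4.4). It is finite for strong $\EHND$ tensors (Theorem 4.11). These classes are recalled in Definition \ref{classes}. For matrices, the first two reduce to the $R_0$-$W$ and SSM-$W$ properties. Finiteness has also been studied for tensor and polynomial complementarity problems \cite{Hieu,PS,SV2}.

A strong $\EHND$ tensor has even order, and the usual argument for the LCP shows that its EHTCP has at most $(k+1)^n$ solutions (Lemma \ref{basic}). We are interested in the following questions.
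\begin{enumerate}
\item[(i)] How far can this bound be lowered if the tensor is also an $\EHE$ tensor?
\item[(ii)] How far can it be lowered under the weaker $\EHR$ condition, and does a nonzero degree help?
\item[(iii)] The bound $(k+1)^n$ does not involve $m$. Can tensors in these classes have more solutions than matrices?
\end{enumerate}
For even $m$, let $N_E(m,n,k)$ be the largest number of solutions over all $\hd$, all $q$ and all $\hA$ that are both strong $\EHND$ and $\EHE$. Define $N_R(m,n,k)$ in the same way with $\EHR$ in place of $\EHE$. Define $N_R^*(m,n,k)\le N_R(m,n,k)$ by also requiring the degree to be $\pm1$. We prove that
\begin{align*}
N_E(m,n,k)&=(k+1)^n-k^n &&(m\ge2),\\
N_R(2,n,k)&=(k+1)^n-(k-1)^n,\\
N_R^*(m,n,k)&\ge\max\Big\{\frac1{64},\ 1-\frac{135\log n}{n}\Big\}(k+1)^n &&(m\ge4,\ n\ge2),\\
N_R^*(m,2,k),\ N_R(m,2,k)&=k^2/6+O(k) &&(m\ge4).
\end{align*}
Thus, for fixed $n\ge2$, the $\EHE$ condition saves a factor of order $k$ in every even order, whereas the $\EHR$ condition does so only for matrices. In higher order the $\EHR$ condition still saves a constant factor: $N_R(m,n,k)\le(1-2^{-n}+o(1))k^n$ as $k\to\infty$.

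For the LCP the first formula reads $2^n-1$. That upper bound follows from the uniqueness theorem of Eaves \cite{Eaves} for $q\ge0$, and the number is familiar from bimatrix games \cite{QS}. Counting the cells of a grid along its diagonals, as we do below, is also a standard device. We are not aware of earlier counts in these classes for $k\ge2$. The proofs rest on two further ingredients. The first is that, for a strong $\EHND$ tensor, the $\EHE$ condition propagates from the origin to every base point. The second is a family of tensors for which the $\EHR$ condition does not propagate.

Section \ref{S2} fixes notation and recalls what we need from \cite{SV}. Section \ref{S3} attaches a pattern to each solution and builds the tensors used in our examples. Section \ref{S4} proves the bounds, and Section \ref{S5} concludes.

\section{Preliminaries}\label{S2}
We adopt the following conventions.
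\begin{enumerate}
\item[(i)] The order $m$ is even, $p=m-1$, and $[n]=\{1,\dots,n\}$. Inequalities between vectors, the product $x*y$ and the positive part $x^+$ are componentwise. Logarithms are natural.
\item[(ii)] For $\A=(a_{i_1\dots i_m})$, the vector $\A x^{m-1}$ has components $\sum a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$. Every homogeneous polynomial map $\R^n\to\R^n$ of degree $p$ has this form, so we specify $\A_j$ through $F_j(x)=\A_jx^{m-1}$. The identity tensor $\mathcal I$ gives $(x_1^p,\dots,x_n^p)$.
\item[(iii)] We put $\Theta=(\R^n)^{k+1}$. For $\by=(y_0,\dots,y_k)\in\Theta$, the $i$th component of $y_j$ is $y_{ji}$.
\item[(iv)] The unit vectors are $e_1,\dots,e_n$, and $e=\sum_ie_i$, $z=e/n$, $f_i=e_i-z$.
\end{enumerate}
Note that
\begin{equation}\label{frame}
\sum_{i=1}^n\mu_if_i+hz=0\iff \mu_1=\dots=\mu_n\ \text{ and }\ h=0.
\end{equation}
In particular the coefficient of $z$ in a vector is well defined, and we call it the \textit{height}. It also follows that, for $\varepsilon_i=\pm1$,
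\begin{equation}\label{indep}
\text{the vectors }\varepsilon_if_i+s_iz\ (i\in[n])\text{ are linearly independent}\iff\sum_i\varepsilon_is_i\ne0.
\end{equation}

\begin{definition}[{\cite[Definition 3.3]{SV}}]\label{classes}
The tuple $\hA$ is called
\begin{enumerate}
\item[(i)] an $\EHR$ tensor if $F_0(x_0)=\sum_{j=1}^kF_j(x_j)$ and $x_0\wedge x_j=0$ for all $j\in[k]$ imply $\bx=\bz$;
\item[(ii)] an $\EHE$ tensor if $F_0(x_0)=\sum_{j=1}^kF_j(x_j)$, $x_j\ge0$ and $x_0*x_j\le0$ for all $j\in[k]$ imply $\bx=\bz$;
\item[(iii)] a strong $\EHND$ tensor if $F_0(x_0)-F_0(\bar x_0)=\sum_{j=1}^k(F_j(x_j)-F_j(\bar x_j))$ and $(x_j-\bar x_j)*(x_l-\bar x_l)=0$ for all $0\le j<l\le k$ imply $\bx=\bar\bx$.
\end{enumerate}
\end{definition}

\begin{remark}
One has $\text{strong }\EHP\subseteq\EHP\subseteq\EHE\subseteq\EHR$ by \cite[Proposition 3.12]{SV}, where $\EHP$ is defined as in (ii) without the inequalities $x_j\ge0$. We do not consider the first two classes, because they are empty when $m$ is even and $k\ge2$. Indeed, the odd map $(x_1,x_2)\mapsto F_1(x_1)+F_2(x_2)$ vanishes somewhere on the unit sphere of $\R^{2n}$ by the Borsuk--Ulam theorem.
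\end{remark}

\subsection{Degree Theory}\label{degree}
We use three standard properties of the Brouwer degree on a bounded open set \cite[Section 2.1]{FP}. A nonzero degree gives a solution in the set. The degree is unchanged by small uniform perturbations of the map or of the target point. If the target has exactly one preimage, near which the map is smooth with nonsingular Jacobian, then the degree is $\pm1$.

For an $\EHR$ tensor, $\deg(\hA)$ is defined in \cite[Section 4.1]{SV} as the local degree at the origin of
\[
\Psi(\bx)=\Big(x_0\wedge x_1,\ \dots,\ x_0\wedge x_k,\ F_0(x_0)-\sum_{j=1}^kF_j(x_j)\Big).
\]

\begin{lemma}\label{degone}
Let $\hA$ be an $\EHR$ tensor with $F_0(x)=\sum_ix_i^pc_i$, where $c_1,\dots,c_n$ are linearly independent. Suppose that for each $\tau>0$ the equation $\Psi(\bx)=(0,\dots,0,\tau z)$ has exactly one solution, and that this solution has $x_0>0$. Then $\deg(\hA)=\pm1$.
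\end{lemma}
\begin{proof}
The solution has $x_1=\dots=x_k=0$ and $F_0(x_0)=\tau z$, so it tends to $\bz$ with $\tau$. Near it, $x_0\wedge x_j=x_j$ for all $j\in[k]$. Hence $\Psi$ is smooth there, and its Jacobian is nonsingular because that of $F_0$ is. Now take $\tau$ small.
\end{proof}

\section{Patterns of Solutions of the EHTCP}\label{S3}
Put $y_0=-x_0$, $y_j=x_j$ for $j\in[k]$, and $\Phi(\by)=\sum_{j=0}^kF_j(y_j)$. Since $p$ is odd, Eq.~(\ref{eqn}) becomes $\Phi(\by)=-q$. Let $D_0=0$ and $D_j=d_1+\dots+d_j$. For $t\in\R^n$ define
\[
y_0(t)=t\wedge0,\qquad y_j(t)=(t-D_{j-1})^+\wedge d_j\quad(j\in[k-1]),\qquad y_k(t)=(t-D_{k-1})^+.
\]
Condition (\ref{comp}) says that $x_0,\dots,x_k\ge0$, that $x_j\le d_j$ for $j\in[k-1]$, that $x_{1i}>0$ forces $x_{0i}=0$, and that $x_{j+1,i}>0$ forces $x_{ji}=d_{ji}$ for $j\in[k-1]$. So it holds exactly when $\by=\by(t)$ for some $t$, and then $t=\sum_jy_j$. We therefore identify solutions of the EHTCP with solutions $t\in\R^n$ of
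\[
F(t):=\Phi(\by(t))=-q.
\]
Each $y_{ji}(t)$ is a nondecreasing function of $t_i$ alone.

\begin{definition}
The coordinate $t_i$ has \textit{level} $j$ if $D_{j-1,i}<t_i\le D_{ji}$, where $D_{-1,i}=-\infty$ and $D_{ki}=+\infty$. The vector of levels $\sigma(t)\in\{0,\dots,k\}^n$ is the \textit{pattern} of $t$. For a pattern $\sigma$, let
\[
W_\sigma=\{\bw\in\Theta:\ w_{ji}=0\text{ whenever }j\ne\sigma_i\}\cong\R^n.
\]
\end{definition}
In this notation, $\hA$ is a strong $\EHND$ tensor exactly when $\Phi$ is injective on every translate of every $W_\sigma$. We shall also use the sets of chords
\[
U_{ji}=\{F_j(x+se_i)-F_j(x):\ x\in\R^n,\ s>0\}.
\]
Each $U_{ji}$ is connected, is closed under multiplication by positive numbers, and contains $a_{ji}:=F_j(e_i)$.

\begin{lemma}\label{basic}
Let $\hA$ be a strong $\EHND$ tensor and let $\sigma$ be a pattern.
\begin{enumerate}
\item[\rm(i)] At most one solution has pattern $\sigma$. Hence there are at most $(k+1)^n$ solutions.
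\item[\rm(ii)] For all $\by\in\Theta$ and $r\in\R^n$ there is a unique $\bu\in W_\sigma$ with $\Phi(\by+\bu)=r$, and it depends continuously on $(\by,r)$.
\item[\rm(iii)] If $\sigma_1,\dots,\sigma_n$ are distinct, then $\det(u_1,\dots,u_n)$ has the same nonzero sign $\chi(\sigma)$ for all choices of $u_i\in U_{\sigma_ii}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $t$ and $t'$ have pattern $\sigma$, then $\by(t)-\by(t')\in W_\sigma$.

(ii) The map $\bu\mapsto\Phi(\by+\bu)$ is injective on $W_\sigma$, so its image is open by invariance of domain. Injectivity for $\by=\bz$ and homogeneity give $\|\Phi(\bu)\|\ge c\|\bu\|^p$ on $W_\sigma$ for some $c>0$. The polynomial $\Phi(\by+\bu)-\Phi(\bu)$ has degree less than $p$ in $\bu$. Hence $\|\Phi(\by+\bu)\|\to\infty$ as $\|\bu\|\to\infty$, uniformly for bounded $\by$. The image is therefore also closed, and equals $\R^n$. The same estimate shows that $\bu$ stays bounded when $(\by,r)$ does. Together with uniqueness, this gives continuity.

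(iii) Suppose that $\sum_i\mu_iu_i=0$. Each $\mu_iu_i$ is a difference of two values of $F_{\sigma_i}$ at points that differ only in coordinate $i$, and that are distinct exactly when $\mu_i\ne0$. As the $\sigma_i$ are distinct, these points can be assembled into $\by,\by'$ with $\by-\by'\in W_\sigma$ and $\Phi(\by)=\Phi(\by')$. Hence all $\mu_i$ vanish. The sign of the determinant is constant by connectedness.
\end{proof}

\begin{example}
Take $\A_j=(-1)^j\mathcal I$, $d_j=e$ and $q=e/2$. This is a strong $\EHND$ tensor. The $i$th component of $F$ depends only on $t_i$ and takes the value $-1/2$ once on each level. So $(k+1)^n$ is attained when nothing else is assumed.
\end{example}

\subsection{Structured Tensors Used in the Constructions}
We begin with a test for the strong $\EHND$ condition.

\begin{lemma}\label{test}
Let $c_{ji}\in\R^n$ $(0\le j\le k,\ i\in[n])$ be such that $c_{\sigma_11},\dots,c_{\sigma_nn}$ are linearly independent for every pattern $\sigma$. Then there is $\theta>0$ with the following property. Suppose that for all $j,i$ there is a continuous function $\omega_{ji}\ge0$ on $\R^n$, positive where $x_i\ne0$, such that
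\begin{equation}\label{near}
\|\partial_iF_j(x)-\omega_{ji}(x)c_{ji}\|\le\theta\,\omega_{ji}(x)\qquad(x\in\R^n).
\end{equation}
Then $\hA$ is a strong $\EHND$ tensor.
\end{lemma}
\begin{proof}
Choose $\theta$ so that independence survives when each $c_{ji}$ is moved by at most $\theta$. For $\bz\ne\bw\in W_\sigma$ we have
\[
\Phi(\by+\bw)-\Phi(\by)=\sum_iw_{\sigma_ii}\int_0^1\partial_iF_{\sigma_i}(y_{\sigma_i}+sw_{\sigma_i})\,ds.
\]
If $w_{\sigma_ii}\ne0$, then $\omega_{\sigma_ii}$ has positive integral along the segment. By (\ref{near}), the $i$th integral is then a positive multiple of a vector within $\theta$ of $c_{\sigma_ii}$. So the sum is nonzero.
\end{proof}

The \textit{row-diagonal} map $F_j(x)=\sum_ix_i^pc_{ji}$ satisfies (\ref{near}) for every $\theta$, with $\omega_{ji}=px_i^{p-1}$. Such maps suffice for the two exact formulas. Put
\[
\rho_0(\lambda)=-\lambda,\qquad\rho_j(\lambda)=\lambda\quad(j\text{ odd}),\qquad\rho_j(\lambda)=1-\lambda\quad(j\ge2\text{ even}).
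\]

\begin{lemma}\label{zigzag}
Let $F_j(x)=\sum_ix_i^p\big((-1)^jf_i+s_jz\big)$ for $0\le j\le k$, where $\sum_i(-1)^{\sigma_i}s_{\sigma_i}\ne0$ for every pattern $\sigma$. Then $\hA$ is a strong $\EHND$ tensor. Take $d_j=e$ and $q=-\zeta z$, and put
\[
h_j(\lambda)=\sum_{1\le l<j}s_l+s_j\rho_j(\lambda).
\]
If $\sum_ih_{\sigma_i}(\lambda)-\zeta$ has strictly opposite signs at $\lambda=0$ and $\lambda=1$, then there is a solution with pattern $\sigma$.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{indep}) and Lemma \ref{test}. For the second, choose $\lambda\in(0,1)$ with $\sum_ih_{\sigma_i}(\lambda)=\zeta$. Let $t$ be the point with pattern $\sigma$ and $y_{\sigma_ii}^p=\rho_{\sigma_i}(\lambda)$ for all $i$. Then $\sum_j(-1)^jy_{ji}^p=-\lambda$ for all $i$, so $F(t)=-\lambda\sum_if_i+\zeta z=\zeta z$.
\end{proof}

The next maps have no linear counterpart. Their values on the nonnegative orthant have positive height, except at the origin. Yet when $x_n$ is large, a small increase of any other coordinate from zero lowers the height. For $m\ge4$, $n\ge2$ and $0<\eta<1$, put
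\begin{gather*}
G_i(x)=x_i^p+\eta x_ix_n^{p-1}\quad(i<n),\qquad G_n(x)=x_n^p+\eta x_n\sum_{i<n}x_i^{p-1},\\
Q(x)=\sum_{i<n}\big(x_i^p-x_ix_n^{p-1}+x_n^p\big),\qquad H=G_n+\eta^2Q,
\end{gather*}
and define the \textit{return maps}
\[
R_j(x)=(-1)^j\sum_{i=1}^nG_i(x)f_i+H(x)z.
\]

\begin{lemma}\label{return}
Let $m\ge4$ and $n\ge2$.
\begin{enumerate}
\item[\rm(i)] $G_i(x)=0$ if $x_i=0$, and $H(x)>G_n(x)\ge0$ for every nonzero $x\ge0$.
\item[\rm(ii)] Given $\theta>0$, for all small $\eta$ the map $F_j=R_j$ satisfies {\rm(\ref{near})} with $c_{ji}=(-1)^jf_i$ for $i<n$ and $c_{jn}=(-1)^jf_n+z$.
\item[\rm(iii)] Fix $\eta$. Let $x_n=T$ and $x_i=u_i/(\eta T^{p-1})$ for $i<n$. As $T\to\infty$, uniformly for bounded $u$,
\[
R_j(x)=R_j(Te_n)+\sum_{i<n}u_i\big((-1)^jf_i-\eta z\big)+o(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Young's inequality, the $i$th summand of $Q$ is at least $(x_i^p+x_n^p)/p$ for $x\ge0$. The rest is clear.

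(ii) Take $\omega_{ji}=\omega_i:=\partial_iG_i$, that is,
\[
\omega_i=px_i^{p-1}+\eta x_n^{p-1}\quad(i<n),\qquad\omega_n=px_n^{p-1}+\eta\sum_{i<n}x_i^{p-1}.
\]
The exponent $p-1$ is even and at least $2$. For $i<n$ we have $|x_i|^{p-1}\le\omega_i$ and $|x_n|^{p-1}\le\omega_i/\eta$. Hence
\[
|\partial_iG_n|=\eta(p-1)|x_n||x_i|^{p-2}\le p\sqrt\eta\,\omega_i,\qquad\eta^2|\partial_iQ|\le\eta\,\omega_i.
\]
Likewise $|x_n|^{p-1}\le\omega_n$ and $|x_i|^{p-1}\le\omega_n/\eta$, so $|\partial_nG_i|\le p\sqrt\eta\,\omega_n$ and $\eta^2|\partial_nQ|\le2pn\eta\,\omega_n$. The claim now follows from
\begin{align*}
\partial_iR_j-\omega_ic_{ji}&=(\partial_iG_n)\,c_{jn}+\eta^2(\partial_iQ)z\qquad(i<n),\\
\partial_nR_j-\omega_nc_{jn}&=(-1)^j\sum_{i<n}(\partial_nG_i)f_i+\eta^2(\partial_nQ)z.
\end{align*}

(iii) Substitution gives $G_i=u_i+o(1)$ for $i<n$, and $\eta^2Q=\eta^2(n-1)T^p-\eta\sum_iu_i+o(1)$. Also $G_n=T^p+O(T^{1-(p-1)^2})$, and this error tends to zero because $p\ge3$.
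\end{proof}

Finally we choose $\A_0$ so as to obtain the $\EHR$ condition and a nonzero degree. For $n\ge2$, let
\begin{equation}\label{A0}
F_0(x)=\sum_ix_i^p(f_i+s_{0i}z),\qquad s_{0i}=\frac1n\quad(i<n),\qquad s_{0n}=-\frac{n-3/2}{n}.
\end{equation}

\begin{lemma}\label{R0}
Let $F_0$ be given by {\rm(\ref{A0})}, and let $F_j(x)=\sum_iP_{ji}(x)f_i+H_j(x)z$ for $j\in[k]$. Suppose that $P_{ji}(x)=0$ whenever $x_i=0$, and that $H_j(x)>0$ and $H_j(x)\ge|P_{jn}(x)|$ for every nonzero $x\ge0$. Then $\hA$ is an $\EHR$ tensor and $\deg(\hA)=\pm1$.
\end{lemma}
\begin{proof}
Let $\Psi(\bx)=(0,\dots,0,\tau z)$ with $\tau\ge0$, and let $S$ be the union of the supports of $x_1,\dots,x_k$. By (\ref{frame}), the number $\lambda=x_{0i}^p-\sum_jP_{ji}(x_j)$ does not depend on $i$. We have $x_{0i}=0$ for $i\in S$ and $x_{0i}^p=\lambda$ for $i\notin S$. Comparing heights gives
\begin{equation}\label{heights}
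\lambda\sum_{i\notin S}s_{0i}=\tau+\sum_{j=1}^kH_j(x_j).
\end{equation}
Suppose that $S\ne\emptyset$. The right side is then positive. Hence $S\ne[n]$, $\lambda>0$ and $\sum_{i\notin S}s_{0i}>0$. If $n\notin S$, this sum is at most $(n-2)/n+s_{0n}<0$. So $n\in S$, and (\ref{heights}) gives the contradiction
\[
\lambda=\Big|\sum_jP_{jn}(x_j)\Big|\le\sum_jH_j(x_j)\le\frac{n-1}{n}\lambda.
\]
Thus $S=\emptyset$. Since $\sum_is_{0i}=1/(2n)$, the only solution is $x_0=(2n\tau)^{1/p}e$, $x_1=\dots=x_k=0$. The case $\tau=0$ is the $\EHR$ condition. The degree is $\pm1$ by (\ref{indep}) and Lemma \ref{degone}.
\end{proof}

\section{Size of the Solution Set of the EHTCP}\label{S4}
We treat $\EHE$ tensors first, then $\EHR$ tensors in arbitrary dimension, and finally $\EHR$ tensors in dimension two.

\subsection{Results for $\EHE$ Tensors}
Let $C=\{\bw\in\Theta:\ w_j\ge0\text{ and }w_0*w_j\ge0\text{ for all }j\in[k]\}$. The $\EHE$ condition says that $\Phi(\bw)\ne\Phi(\bz)$ for every nonzero $\bw\in C$. To compare two solutions we need the same statement at other base points. For matrices this is automatic. For tensors it follows from strong non-degeneracy.

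\begin{theorem}\label{propagate}
Let $\hA$ be both a strong $\EHND$ tensor and an $\EHE$ tensor. Then $\Phi(\by+\bw)\ne\Phi(\by)$ for every $\by\in\Theta$ and every nonzero $\bw\in C$.
\end{theorem}
\begin{proof}
Suppose not. Among all counterexamples $(\by,\bw)$, choose one for which
\[
P=P(\bw):=\{(j,i):\ j\ge1,\ w_{ji}>0\}
\]
has the fewest elements. Let $S$ be the set of indices $i$ occurring in $P$. For $i\in S$ choose $\sigma_i$ with $(\sigma_i,i)\in P$, and for $i\notin S$ put $\sigma_i=0$. Let $V$ be the convex set of nonzero, nonnegative elements of $\Theta$ supported in
\[
\big(P\cup(\{0\}\times S)\big)\setminus\{(\sigma_i,i):i\in S\}.
\]
Since $w_{0i}\ge0$ for $i\in S$, we can write $\bw=\bv+\bu$ with $\bu\in W_\sigma$ and $\bv\in V\cup\{\bz\}$. The strong $\EHND$ condition excludes $\bv=\bz$.

By Lemma \ref{basic}(ii), for each $(\by',\bv')\in\Theta\times V$ there is a unique $\bu'\in W_\sigma$ with
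\[
\Phi(\by'+\bv'+\bu')=\Phi(\by'),
\]
and $\bu'$ is continuous in $(\by',\bv')$. Let $\Omega$ be the set of pairs for which $u'_{\sigma_ii}>0$ for all $i\in S$. It is open in $\Theta\times V$ and contains $(\by,\bv)$.

Now suppose only that $u'_{\sigma_ii}\ge0$ for all $i\in S$. Then $\bw'=\bv'+\bu'$ lies in $C$. It is nonzero, because $\bv'\ne\bz$ and the two summands have disjoint supports. So $(\by',\bw')$ is a counterexample with $P(\bw')\subseteq P$. Minimality forces $P(\bw')=P$, and hence $(\by',\bv')\in\Omega$. This shows that $\Omega$ is also closed.

As $\Theta\times V$ is connected, $(\bz,\bv)\in\Omega$. This gives a nonzero $\bw'\in C$ with $\Phi(\bw')=0$, contrary to the $\EHE$ condition.
\end{proof}

\begin{theorem}\label{thmE}
For every even $m\ge2$ and all $n,k\ge1$,
\[
N_E(m,n,k)=(k+1)^n-k^n.
\]
The maximum is attained by a tuple of degree $\pm1$ with $\A_0=\mathcal I$ and $\A_1,\dots,\A_k$ nonnegative.
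\end{theorem}
\begin{proof}
Say that two patterns lie on the same \textit{diagonal} if they differ by a multiple of $e$. Suppose that distinct solutions $t,t'$ have patterns on one diagonal. By Lemma \ref{basic}(i) the patterns differ, so we may assume $t<t'$. Then $\by(t')-\by(t)$ is nonzero and nonnegative, and hence lies in $C$. This contradicts Theorem \ref{propagate}. Every diagonal contains exactly one pattern with largest entry $k$, so there are at most $(k+1)^n-k^n$ solutions.

For the lower bound we use Lemma \ref{zigzag} with $s_0=1$, which gives $\A_0=\mathcal I$. Choose $s_1,\dots,s_k>n$ such that $s_0,\dots,s_k$ are linearly independent over $\mathbb Q$ and
\[
s_k>2nB+1,\qquad\text{where }B=s_0+\dots+s_{k-1}.
\]
Then $\hA$ is a strong $\EHND$ tensor. For $j\ge1$ the vectors $(-1)^jf_i+s_jz$ are positive. So if $F_0(x_0)=\sum_{j\ge1}F_j(x_j)$ with $x_1,\dots,x_k\ge0$ not all zero, then $x_0>0$, and $x_0*x_j\le0$ fails for some $j$. If they are all zero, then $x_0=0$. Hence $\hA$ is an $\EHE$ tensor. Similarly, $\Psi(\bx)=(0,\dots,0,\tau z)$ with $\tau>0$ forces $x_0>0$ and $x_1=\dots=x_k=0$, so Lemma \ref{degone} applies.

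Take $\zeta=nB+1$, and let $\sigma$ have an entry equal to $k$. At the endpoint of $[0,1]$ where $\rho_k=0$, we have $\sum_ih_{\sigma_i}\le nB<\zeta$. At the other endpoint, $\sum_ih_{\sigma_i}\ge s_k-nB>\zeta$. So each of these $(k+1)^n-k^n$ patterns carries a solution.
\end{proof}

\subsection{Results for $\EHR$ Tensors}
For matrices, the $\EHR$ condition gives the same order of growth in $k$.

\begin{theorem}\label{thmlin}
For all $n,k\ge1$, we have $N_R(2,n,k)=(k+1)^n-(k-1)^n$.
\end{theorem}
\begin{proof}
Suppose that $t<t'$ are solutions with patterns in $[k]^n$. Then $\bw=\by(t')-\by(t)$ is nonzero and nonnegative, $w_0=0$, and $\Phi(\bw)=0$ by linearity. This contradicts the $\EHR$ condition. So each diagonal of $[k]^n$ carries at most one solution, and at least $(k-1)^n$ patterns carry none.

For the lower bound, choose positive numbers $s_1,\dots,s_k$, linearly independent over $\mathbb Q$, with $s_1>nB+1$, where now $B=s_2+\dots+s_k$. Apply Lemma \ref{zigzag} with $s_0=-s_1$. Levels $0$ and $1$ both contribute $-s_1$ to $\sum_i(-1)^{\sigma_i}s_{\sigma_i}$, so this sum never vanishes. For nonzero $x\ge0$, the height of $F_0(x)$ is negative and the heights of $F_1(x),\dots,F_k(x)$ are positive. Hence $\hA$ is an $\EHR$ tensor.

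Here $h_0(\lambda)=h_1(\lambda)=s_1\lambda$, while $s_1\le h_j\le s_1+B$ on $[0,1]$ for $j\ge2$. Take $\zeta=ns_1-1$. If $\sigma$ has an entry in $\{0,1\}$, then
\[
\sum_ih_{\sigma_i}(0)\le(n-1)(s_1+B)<\zeta<ns_1\le\sum_ih_{\sigma_i}(1).
\]
There are $(k+1)^n-(k-1)^n$ such patterns.
\end{proof}

In higher order we use the return maps. Each of the first $n-1$ coordinates will climb steeply on one level and lose that height on the next two levels. It can then climb through the same range of heights many times.

\begin{lemma}\label{loops}
Let $m\ge4$ be even and $n\ge2$. Let $b\ge1$ and $r\ge0$ be integers with $4b\le k$. For a pattern $\sigma$, put
\[
X=\#\{i<n:\ \sigma_i\in\{1,5,\dots,4b-3\}\},\qquad Y=\#\{i<n:\ \sigma_i\in\{2,6,\dots,4b-2\}\}.
\]
There is an EHTCP whose tuple is strong $\EHND$ and $\EHR$, has degree $\pm1$, and which has a solution with pattern $\sigma$ for every $\sigma$ satisfying
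\begin{equation}\label{good}
\sigma_n\ge4b\qquad\text{and}\qquad Y\le r<X+Y.
\end{equation}
\end{lemma}
\begin{proof}
\textit{Step 1: the tensors.} For $g\in[b]$, call $4g-3$ a \textit{steep} level, $4g-2$ a \textit{first return} level and $4g-1$ a \textit{second return} level. Call the remaining levels in $[k]$ \textit{ordinary}. Let $L=3n(k+1)$ and $c_{ji}=(-1)^jf_i+s_{ji}z$. Here $s_{0i}$ is given by (\ref{A0}), and for $j\ge1$ and $i<n$ we set
\[
s_{jn}=1,\qquad s_{ji}=\begin{cases}L&\text{if $j$ is steep},\\0&\text{if $j$ is a return level},\\1/n&\text{if $j$ is ordinary}.\end{cases}
\]
For every pattern,
\[
\sum_i(-1)^{\sigma_i}s_{\sigma_ii}=\alpha L+\alpha'/n+\alpha'',
\]
where $\alpha,\alpha'$ are integers, $|\alpha'|\le n-1$, and $\alpha''\in\{1,-1,-(n-3/2)/n\}$. Since $0<|\alpha'/n+\alpha''|<2<L$, the sum is nonzero. By (\ref{indep}), Lemma \ref{test} provides a number $\theta$. Fix $\eta$ as in Lemma \ref{return}(ii).

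Put $F_j=R_j$ on the return levels and $F_j(x)=\sum_ix_i^pc_{ji}$ on all other levels. Then $\hA$ is a strong $\EHND$ tensor. By Lemmas \ref{return}(i) and \ref{R0}, it is an $\EHR$ tensor of degree $\pm1$.

\smallskip
\textit{Step 2: the vectors $d_j$ and $q$.} Let $M=L/(2\eta)>1$, and let $T$ be a large parameter. On the return levels take $d_{jn}=T$ and $d_{ji}=M/(\eta T^{p-1})$ for $i<n$. On the other levels take $d_j=e$. The return levels come in pairs of opposite parity, so the sum of $R_j(Te_n)$ over all of them is a multiple $K_Tz$ of $z$. Take
\[
q=-(K_T+\zeta)z,\qquad\zeta=(r+\tfrac12)L.
\]

\smallskip
\textit{Step 3: the limit $T\to\infty$.} Fix $\sigma$ satisfying (\ref{good}). For $\lambda\in(0,1)^n$, let $t(\lambda)$ be the point with pattern $\sigma$ for which, with $j=\sigma_i$,
\[
y_{ji}=\begin{cases}(1-\lambda_i)/(\eta T^{p-1})&\text{if $j$ is a first return level},\\(M-1+\lambda_i)/(\eta T^{p-1})&\text{if $j$ is a second return level},\\\rho_j(\lambda_i)^{1/p}&\text{otherwise}.\end{cases}
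\]
Extend $t(\lambda)$ continuously to $[0,1]^n$. Since $\sigma_n\ge4b$, we have $y_{jn}=T$ on every return level, so Lemma \ref{return}(iii) applies to each of them. After removing $K_Tz$ and the terms $o(1)$, the vector $F(t(\lambda))$ is a sum of contributions from the individual coordinates.

For $i<n$, a completed pair of return levels contributes $-2\eta Mz=-Lz$. This cancels the height $L$ of the preceding steep level and leaves the coefficient of $f_i$ unchanged. That coefficient is $-1$ at the start of the pair. If coordinate $i$ stops on the first return level, the pair contributes $(1-\lambda_i)(f_i-\eta z)$. If it stops on the second, the pair contributes $(1-\lambda_i)(f_i+\eta z)-Lz$. On the other levels, and for $i=n$, the coefficient of $f_i$ is computed as in Lemma \ref{zigzag}. In all cases it equals $-\lambda_i$. Hence, uniformly on $[0,1]^n$,
\[
F(t(\lambda))+q\ \longrightarrow\ \Lambda(\lambda):=-\sum_i\lambda_if_i+\Big(\sum_i\psi_i(\lambda_i)-\zeta\Big)z,
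\]
where the $\psi_i$ are affine and independent of $T$. On $[0,1]$, the function $\psi_i(\lambda_i)$ differs by at most $k+1$ from $L\lambda_i$ if $\sigma_i$ is steep, from $L$ if $\sigma_i$ is a first return level, and from $0$ otherwise.

\smallskip
\textit{Step 4: the solutions.} Since $n(k+1)<L/2$, condition (\ref{good}) gives
\[
\sum_i\psi_i(0)<(Y+\tfrac12)L\le\zeta\le(X+Y-\tfrac12)L<\sum_i\psi_i(1).
\]
By (\ref{frame}), every zero of $\Lambda$ has equal coordinates. So the affine map $\Lambda$ has exactly one zero in $\R^n$, and this zero lies in $(0,1)^n$. Thus $\Lambda$ is invertible and has degree $\pm1$ on the open cube. For large $T$, the map $F(t(\lambda))+q$ therefore also has a zero in the open cube. There are finitely many patterns, so one $T$ serves for all of them.
\end{proof}

\begin{theorem}\label{thmR}
For every even $m\ge4$, every $n\ge2$ and every $k\ge1$,
\[
N_R^*(m,n,k)\ge\max\Big\{\frac1{64},\ 1-\frac{135\log n}{n}\Big\}(k+1)^n.
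\]
\end{theorem}
\begin{proof}
Write $\nu=N_R^*(m,n,k)/(k+1)^n$. The example in Theorem \ref{thmE} gives
\begin{equation}\label{smallk}
\nu\ge1-\Big(\frac k{k+1}\Big)^n\ge1-\exp\Big(-\frac n{k+1}\Big).
\end{equation}
In Lemma \ref{loops}, put $\delta=b/(k+1)$ and choose $\sigma$ uniformly at random. Then $Y$ and $X+Y$ are binomial with $n-1$ trials and success probabilities $\delta$ and $2\delta$. The pair $(X,Y)$ is independent of $\sigma_n$. Hence, whenever $0<4\delta<1$,
\begin{equation}\label{largek}
\nu\ge(1-4\delta)\Pr(Y\le r<X+Y).
\end{equation}

We first prove $\nu\ge1/64$. If $k+1<4n$, this follows from (\ref{smallk}). Otherwise take $b=\lfloor(k+1)/(4n)\rfloor$ and $r=0$. Then $1/(8n)\le\delta\le1/(4n)$, and the event $X=1$, $Y=0$ gives
\[
\nu\ge(1-4\delta)\cdot(n-1)\delta\cdot(1-2\delta)^{n-2}\ge\frac12\cdot\frac1{16}\cdot\frac12.
\]

For the second bound we may assume $135\log n<n$. If $k+1<n/\log n$, then (\ref{smallk}) gives $\nu\ge1-1/n$, which suffices. Otherwise take $b=\lceil16(k+1)(\log n)/(n-1)\rceil$. Then
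\[
4\delta\le\frac{64\log n}{n-1}+\frac4{k+1}\le\frac{132\log n}{n}<1,\qquad\mu:=(n-1)\delta\ge16\log n.
\]
Take $r=\lfloor3\mu/2\rfloor$. The Chernoff bounds \cite[Theorems 4.4 and 4.5]{MU} state that a binomial variable with mean $E$ is at least $(1+\varepsilon)E$ with probability at most $\exp(-\varepsilon^2E/3)$, and at most $(1-\varepsilon)E$ with probability at most $\exp(-\varepsilon^2E/2)$, for $0<\varepsilon<1$. They give
\[
\Pr(Y>r)\le\exp(-\mu/12)\le1/n,\qquad\Pr(X+Y\le r)\le\exp(-\mu/16)\le1/n.
\]
By (\ref{largek}), $\nu\ge1-132(\log n)/n-2/n\ge1-135(\log n)/n$.
\end{proof}

Theorem \ref{thmR} shows that no bound of order $o(k^n)$ holds for $m\ge4$ and fixed $n\ge2$, even when the degree is $\pm1$. Its factor tends to $1$ as $n\to\infty$, uniformly in $k$. For fixed $n$, however, a positive proportion of the patterns must stay empty as $k\to\infty$.

\begin{proposition}\label{upper}
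For every even $m$ and all $n,k\ge1$,
\[
N_R(m,n,k)\le(k+1)^n-n!\binom{\lfloor k/2\rfloor}{n}.
\]
For fixed $n$, the right side is $(1-2^{-n}+o(1))k^n$ as $k\to\infty$.
\end{proposition}
\begin{proof}
For distinct $g_1,\dots,g_n\in[\lfloor k/2\rfloor]$, consider the block of patterns $\prod_i\{2g_i-1,2g_i\}$. These blocks are disjoint. It suffices to show that each contains a pattern with no solution. Suppose that all patterns of some block carry solutions.

Let $\sigma$ and $\sigma'=\sigma+e_i$ lie in the block, with solutions $t$ and $t'$. The levels involved are distinct, so $F(t')-F(t)=0$ has the form
\[
u'+\mu u+\sum_{l\ne i}\mu_lu_l=0,\qquad u'\in U_{\sigma'_ii},\quad u\in U_{\sigma_ii},\quad u_l\in U_{\sigma_ll},
\]
with $\mu\in\{0,1\}$ and $\mu_l\in\{0,\pm1\}$. Taking the determinant with the vectors $u_l$ and using Lemma \ref{basic}(iii), we get $\chi(\sigma')=-\chi(\sigma)$.

Let $M_1$ and $M_2$ be the matrices with $i$th columns $a_{2g_i-1,i}$ and $a_{2g_i,i}$. All matrices formed by taking each column from $M_1$ or from $-M_2$ then have determinants of one nonzero sign. So all principal minors of $-M_1^{-1}M_2$ are positive. A matrix with this property maps some positive vector to a positive vector \cite[Section 3.3]{CPS}. Hence $M_1v+M_2v'=0$ for some $v,v'>0$. Put $x_{2g_i-1}=v_i^{1/p}e_i$ and $x_{2g_i}=(v_i')^{1/p}e_i$, and let all other $x_j$ be zero. This contradicts the $\EHR$ condition.
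\end{proof}

\subsection{Sharp Asymptotics in Dimension Two}
In the plane we can find the leading constant. Informally, only patterns on one side of the main diagonal can contribute a quadratic number of solutions, and on that side only one level in three can be used for climbing.

\begin{theorem}\label{plane}
For every even $m\ge4$, both $N_R(m,2,k)$ and $N_R^*(m,2,k)$ equal $k^2/6+O(k)$, with an absolute implied constant.
\end{theorem}
\begin{proof}
We may assume $k\ge4$. On points $t$ with $1\le\sigma_1<\sigma_2$, the variables separate: $F(t)=\gamma(t_1)+\beta(t_2)$, where
\begin{equation}\label{split}
\gamma(t_1)=\sum_{j=1}^{k-1}\big[F_j(y_{j1},d_{j2})-F_j(0,d_{j2})\big],\qquad\beta(t_2)=\sum_{j=1}^ky_{j2}^p\,a_{j2}.
\end{equation}
Indeed, $y_0=0$, $y_{j2}=d_{j2}$ for $1\le j\le\sigma_1$, and $y_{j1}=0$ for $j>\sigma_1$.

\medskip
\textit{Upper bound.} Let $\hA$ be strong $\EHND$ and $\EHR$. Only $3k+1$ patterns have a zero entry or two equal entries. We first count the solutions with $1\le\sigma_1<\sigma_2$.

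For $i=1,2$, let $K_i$ be the convex cone generated by $a_{1i},\dots,a_{ki}$. By the $\EHR$ condition, no nontrivial nonnegative combination of these generators vanishes. So $K_2$ is a pointed plane cone, and $\beta(t_2')-\beta(t_2)\in K_2\setminus\{0\}$ for $0<t_2<t_2'$. Choose one generator $a_{l2}$ on each extreme ray of $K_2$, and call the corresponding levels $l$ \textit{exceptional}. There are at most two of them, and at most $2k$ of our solutions have $\sigma_1$ exceptional.

Let $j\in[k]$ be any other level. By Lemma \ref{basic}(iii), the connected set $U_{j1}$ misses the lines spanned by the extreme rays of $K_2$. It does not lie in $-K_2$, since otherwise $a_{j1}$ and the chosen generators would violate the $\EHR$ condition. So either $U_{j1}$ lies in the interior of $K_2$, or it is disjoint from $K_2\cup(-K_2)$. Call $j$ \textit{inner} in the first case and \textit{outer} in the second.

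An outer level $j$ occurs as $\sigma_1$ for at most one solution. Indeed, for two such solutions, $\gamma(t_1')-\gamma(t_1)=\beta(t_2)-\beta(t_2')$ lies in $K_2\cup(-K_2)$. If $t_1\ne t_1'$, it also lies in $\pm U_{j1}$, which is impossible. So $t_1=t_1'$, and then $t_2=t_2'$.

If there are no inner levels, we have counted $O(k)$ solutions. Otherwise $K_2=\{\ell_1\ge0,\ \ell_2\ge0\}$ for independent linear forms $\ell_1,\ell_2$. Each outer level $j$ is then of one of two \textit{types}, according as $\ell_1>0>\ell_2$ or $\ell_2>0>\ell_1$ on $U_{j1}$. A \textit{run} is an interval $J$ of non-exceptional levels that does not contain both types. For a run, one of $\ell_1,\ell_2$ is positive on every $U_{j1}$ with $j\in J$. By (\ref{split}), this form is positive on $F(t')-F(t)$ whenever $t<t'$ and both first levels lie in $J$. So the solutions with $\sigma_1\in J$ have different values of $\sigma_2-\sigma_1$, and there are at most $k-\min J$ of them.

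Cover the inner levels greedily: start a run at the least uncovered inner level and extend it upwards as far as possible. If the run is stopped by an outer level, it already contains an outer level of the other type. The next run then starts at least three levels after this one started. If the run is stopped by an exceptional level, the gap is at least two, and this happens at most twice. So the $g$th run starts at level $3g-4$ or later. The number of solutions with $1\le\sigma_1<\sigma_2$ is therefore at most
\[
\sum_{g\ge1}(k-3g+4)^++O(k)=k^2/6+O(k).
\]
Unless both types occur, there are at most three runs and the number is $O(k)$.

The same analysis applies to $1\le\sigma_2<\sigma_1$, with the coordinates exchanged. It remains to show that one of the two counts is $O(k)$. Suppose that, in the analysis above, $j$ and $j'$ are outer levels of different types. The segment from $a_{j1}$ to $a_{j'1}$ lies in $K_1\setminus\{0\}$. Along it, $\ell_1$ and $\ell_2$ change sign in opposite directions and at different points. These two points generate $K_2$ or $-K_2$. Hence every $a_{l2}$ lies in $K_1\cup(-K_1)$. The exchanged analysis then has no outer level, and it gives $O(k)$ solutions.

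\medskip
\textit{Lower bound.} Here $f_2=-f_1$. Let $b=\lfloor(k-1)/3\rfloor$, and call $3g-1$ and $3g$ return levels for $g\in[b]$. Take $F_0$ from (\ref{A0}), take $F_j=R_j$ on the return levels, and for all other $j\in[k]$ take
\[
F_j(x)=x_1^pz+x_2^p\big((-1)^jf_2+z\big).
\]
The vectors $c_{j1}$ are among $f_1+z/2$, $\pm f_1$ and $z$. The vectors $c_{j2}$ are among $-f_1-z/4$ and $\pm f_1+z$. No vector of the first list is parallel to one of the second. So for small $\eta$, Lemmas \ref{test}, \ref{return} and \ref{R0} show that $\hA$ is strong $\EHND$ and $\EHR$, with degree $\pm1$.

Since $p\ge3$, we can fix a small $\xi>0$ such that
\[
\kappa:=2\big(H(0,1)-H(\xi,1)\big)=2\big(\eta^2\xi-\eta\xi^{p-1}-\eta^2\xi^p\big)>0.
\]
For numbers $T_1,\dots,T_b\ge1$ to be chosen, put
\[
d_{3g-2}=(\kappa^{1/p}T_g,\,1),\qquad d_{3g-1}=d_{3g}=T_g\,(\xi,1),\qquad d_j=e\quad(3b<j<k).
\]
Level $3g-2$ adds $\kappa T_g^pz$ to $\gamma$, and the next two levels together add $-\kappa T_g^pz$. Hence on level $3g-2$ the curve $\gamma$ runs through all points $hz$ with $0<h\le\kappa T_g^p$.

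The coefficient of $f_2$ in $\beta$ is $\sum_{j\ge1}(-1)^jy_{j2}^p$. At the start of any level $j\ge1$ other than $3,6,\dots,3b$, it equals $0$ if $j$ is odd and $-1$ if $j$ is even. On such a level it moves by at least $1$ in the direction $(-1)^j$, and on level $3g$ it retraces the move made on level $3g-1$. So it passes through $-1/2$ on every level $l\in[k]$. Write the corresponding value of $\beta$ as $-f_2/2+Z_lz$. Then $Z_1<\dots<Z_k$.

The difference $Z_k-Z_{3g+1}$ does not depend on $T_1,\dots,T_g$. We can therefore choose $T_b,T_{b-1},\dots,T_1$, in this order, so that $\kappa T_g^p\ge Z_k+1-Z_{3g+1}$. Take $q=f_2/2-(Z_k+1)z$. For each $g\in[b]$ and each $l>3g$, the curve $\gamma$ takes the value $(Z_k+1-Z_l)z$ on level $3g-2$. By (\ref{split}), this gives a solution with pattern $(3g-2,l)$. The number of these patterns is $\sum_{g=1}^b(k-3g)=k^2/6+O(k)$.
\end{proof}

\section{Conclusions}\label{S5}
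We have measured how far the finiteness theorem of \cite{SV} for strong $\EHND$ tensors can be sharpened under the existence hypotheses of the same paper. With the $\EHE$ condition, the best bound is $(k+1)^n-k^n$ in every even order. With the $\EHR$ condition, it is $(k+1)^n-(k-1)^n$ for matrices, but it grows like $k^n$ for every even $m\ge4$ and every $n\ge2$, even in degree $\pm1$. In these orders the leading constant is $1/6$ when $n=2$. We have not determined the constant for $n\ge3$. For large $k$, Theorem \ref{thmR} and Proposition \ref{upper} place the least possible proportion of patterns without a solution between $2^{-n}-o(1)$ and $135(\log n)/n$. We do not know its true size, or whether it depends on $m\ge4$.

\end{document}
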